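# The critical batch size of stochastic $k$-means

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the mini-batch size affects the final solution of online and mini-batch $k$-means, run with the count-based learning rate used in practice. In high dimension there is a phase transition. For $n\ge d^3$ points from a spherical Gaussian mixture in $\mathbb R^d$ whose means have diameter $\Delta$, the critical batch size is
$$m^*=\frac{d}{\Delta^2+\log n}.$$
Far below $m^*$, one centroid takes almost every point and keeps it forever, so the final cost is essentially that of a single cluster. Far above $m^*$, the same algorithm with the same seeds becomes asymptotically globally optimal. We prove both directions for two equally weighted components with random seeds when $1\lesssim\Delta^2\lesssim\log n$, and for any fixed number of comparably separated components of unequal weights, with accurate seeds, when $\Delta^2\gtrsim\log n$. The collapse holds for every fixed $k$ on all large, nearly orthogonal datasets. Its proof shows that enlarging a small cluster requires a greater decrease of the $k$-means objective than is available.

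## 1 Introduction

Online $k$-means [2, 3] and mini-batch $k$-means [4] replace each pass of Lloyd's algorithm by an update on $m$ sampled points. In Sculley's experiment on text data [4], the two variants level off at different costs. Starting from this experiment, Tang and Monteleoni [1] raised three questions: how fast the algorithms converge, why they reach different solutions, and how the quality of the final solution depends on $m$. Their theorems address the first question. This paper addresses the other two.

One might expect that, under a decaying learning rate, a small batch only adds noise that further iterations remove. In high dimension this is false. A centroid that averages $j$ points with unit Gaussian noise has squared error about $d/j$, and this error is added to its squared distance from almost every data point. The centroid that receives the most samples in the first batch therefore looks closer to everything. It wins more samples, which increases its advantage.

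This observation does not determine the final solution. The starved centroids are still updated, they can capture new points, and their learning rates have an infinite sum. Our main contribution is to locate the batch size that separates temporary starvation from permanent starvation. At $m=d/\sqrt{\log n}$ and constant separation, for example, the centroids after one step consist almost entirely of noise, yet the algorithm recovers. At $m=o(d/\log n)$ it never does.

**Notation.** The dataset $X\subset\mathbb R^d$ has $n$ points, and $\bar A$ is the mean of a set $A$. For centroids $\mathcal C=(c_1,\dots,c_k)$, the cell $A_r\subset X$ consists of the points nearest to $c_r$, with ties going to the smallest index. The cost is $\phi(\mathcal C)=\sum_x\min_r\|x-c_r\|^2$, and its minimum is $\phi^{opt}$. With $\phi^{one}=\sum_x\|x-\bar X\|^2$, we measure quality by the fraction of the possible improvement that is achieved:
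$$Q(\mathcal C)=\frac{\phi^{one}-\phi(\mathcal C)}{\phi^{one}-\phi^{opt}}\le 1 .$$
Norms of weight vectors in $\mathbb R^X$ are written $|\cdot|_1$ and $|\cdot|_2$. The number $k\ge2$ is fixed. The unadorned letters $c,C$ denote positive constants, and "w.h.p." means with probability tending to one.

## 2 A framework for tracking centroids through their weights

### 2.1 Stochastic $k$-means

Fix deterministic batch sizes $m_1=m$ and $1\le m_t\le m$. The usual algorithm has $m_t=m$ for all $t$.

> **Algorithm 1.** Start from seeds $\mathcal C^0$ and counts $N_r^0=0$. For $t=0,1,\dots$:
>
> 1. Draw $m_{t+1}$ points uniformly from $X$, with replacement.
> 2. Let $\hat n_r$ be the number that fall in the cell $A_r^t$ of $c_r^t$, and let $\hat c_r$ be their mean.
> 3. Set $N_r^{t+1}=N_r^t+\hat n_r$ and $c_r^{t+1}=(1-\eta_r)c_r^t+\eta_r\hat c_r$, where $\eta_r=\hat n_r/N_r^{t+1}$. If $\hat n_r=0$, set $\eta_r=0$.

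This is the algorithm of [3, 4], as shown in [1, Claim 1]. As in [1], centroids are not relocated. We write $N^t=m_1+\dots+m_t$ and let $\mathcal F_t$ be the history up to time $t$.

Once updated, a centroid is the mean of all samples assigned to it. Thus $c_r^t=\sum_x\omega^t_{r,x}x$ for a probability vector $\omega_r^t$ with $|\omega_r^t|_2^2\ge1/N_r^t$. A seed that is a data point is represented by a point mass. We think of $1/|\omega_r^t|_2^2$ as the effective number of points behind the centroid.

### 2.2 Nearly orthogonal datasets

**Definition 1.** $X$ is *$L$-orthogonal at scale $\sigma$* if, for all $\beta\in\mathbb R^X$,
$$\Big|\ \sigma^{-1}\Big\|\sum_x\beta_x(x-\bar X)\Big\|-|\beta|_2\ \Big|\le\frac{|\beta|_1}{\sqrt L}.$$

For example, it suffices that every entry of the Gram matrix of the vectors $(x-\bar X)/\sigma$ be within $1/L$ of the identity. Our main example is the following model.

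**(B)** The points are $x_i=\mu^{(i)}+g_i$. The $\mu^{(i)}$ are i.i.d. from a finite set of means of diameter $\Delta\le\sqrt d$, and independently the $g_i$ are i.i.d. $N(0,I_d)$. We let $d\to\infty$ with $n\ge d^3$ and $\log n=o(d)$.

**Lemma 1.** *Under (B), w.h.p. $X$ is $L$-orthogonal at scale $\sqrt d$ with $L=c\,m^*$, for an absolute constant $c$.*

The next lemma translates between centroids, cells and weights.

**Lemma 2.** *Let $X$ be $L$-orthogonal, normalized so that $\bar X=0$ and $\sigma=1$. For a probability vector $\omega$, put $c_\omega=\sum_x\omega_xx$.*

*(a) $\big|\|c_\omega\|-|\omega|_2\big|\le L^{-1/2}$.*

*(b) For any centroids, any nonempty cell $A_r$ and any $\ell$, we have $|A_r|^{-1/2}\ge\frac12(\|c_r\|-\|c_\ell\|)-L^{-1/2}$.*

*(c) If $1\le|A|\le L/16$ and $\alpha$ is uniform on $A$, then $\|\bar A-c_\omega\|\ge\frac12|\alpha-\omega|_2$.*

## 3 Main result

The first theorem needs no probabilistic model of the data. It holds under either of two assumptions.

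**(A1)** The seeds are data points, chosen in any way, and $m=o(\sqrt L)$.

**(A2)** $m\to\infty$ and $m=o(L)$. For a fixed $\epsilon_0>0$, every cell of the seeds has at least $\epsilon_0n$ points, and one cell exceeds each of the others by at least $\epsilon_0n$ points.

**Theorem 1 (permanent collapse).** *Consider $L$-orthogonal datasets at scale $\sigma$, with $L\to\infty$ and $n/L^3\to\infty$. Assume (A1) or (A2). Then w.h.p. there is an index $\ell$ such that, for all sufficiently large $t$,*
$$|A_r^t|\le L\ \text{ for every }r\ne\ell,\qquad \phi(\mathcal C^t)\ge\phi^{one}-4k\sigma^2 .$$
*Under (A2) this holds for all $t\ge1$.*

A single point contributes about $\sigma^2$ to $\phi^{one}$. So infinitely many iterations gain no more than the cost of about $4k$ points, however large the dataset is.

The next two theorems show that the range $m=o(L)$ is optimal.

**Theorem 2 (random seeds).** *Assume (B), and let the seeds be $k$ distinct data points chosen uniformly at random.*

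*(i) If $\Delta^4=o(d)$ and $m/m^*\to0$, then w.h.p. $Q(\mathcal C^t)\le Cd/n$ for all sufficiently large $t$.*

*(ii) Let $k=2$, and let the mixture have two components of equal weight with $\Delta\ge\Delta_0$, for any fixed $\Delta_0>0$. Suppose $(m\log n)/d\to\infty$. For every $\delta>0$ there is $C=C(\delta,\Delta_0)$ such that, for large $d$, with probability at least $1-\delta$,*
$$Q(\mathcal C^t)\ge1-\delta\quad\text{for all $t$ with }N^t\ge(m+d)^Ce^{Cd/m}.$$

**Theorem 3 (accurate seeds).** *Assume (B) with $k$ components of fixed positive weights, all pairwise distances between the means at least $c\Delta$, and $\Delta\to\infty$. Suppose that w.h.p. the cells of the seeds agree with the components except on $o(n)$ points. The true means are such seeds.*

*(i) If the heaviest component is unique, $m\to\infty$ and $m/m^*\to0$, then w.h.p. $Q(\mathcal C^t)\le Cd/n$ for all $t\ge1$.*

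*(ii) If $m\Delta^2/d\to\infty$, then $\inf_{t\ge1}Q(\mathcal C^t)\to1$ in probability.*

**The critical batch size.** The final quality passes from $0$ to $1$ as $m/m^*$ passes from $0$ to $\infty$. Theorem 2 gives this for $\Delta^2=O(\log n)$, and Theorem 3 gives it for $\Delta^2=\Omega(\log n)$. Better seeding does not help: Theorem 3(i) applies to the true means. Also, when $m^*\to\infty$, Lemma 1 makes all pairwise distances asymptotically equal. Then $k$-means++ seeding [16] is within $o(1)$ of uniform seeding in total variation, so Theorem 2 covers it too.

All three theorems depend only on the size of the *first* batch. In these settings, one sufficiently large batch followed by single-point updates succeeds.

**Scope.** The results are asymptotic, and we have not tested whether the text data of [4] satisfy Definition 1. The condition $n\ge d^3$ is not optimized. For random seeds with $\Delta^2\gg\log n$, the range between $d/\Delta^2$ and $d/\log n$ is left open.

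### 3.1 Related work and proof outline

Tang and Monteleoni [1] analyze a flat learning rate. Their guarantee of global optimality excludes $m=1$, and they suggest that larger batches stabilize the algorithm. On Gaussian data their separation assumption forces $\Delta^2\gtrsim d$, where $m^*=O(1)$. So, Mahajan and Dasgupta [5] prove convergence to stationary points for a class of modified learning rates. Schwartzman [6] gives batch sizes that suffice for early stopping. These works give no necessary batch size for a good final solution.

Chaudhuri, Dasgupta and Vattani [7] analyze a symmetrized $2$-means on Gaussian mixtures, with fresh samples and a separator constrained to pass through the origin. Our Lemma 4 adapts their computation of the growth of the angle. Their constraint excludes the imbalance studied here. Lu and Zhou [8] analyze batch Lloyd iterations, and [9] analyzes a streaming variant with spectral initialization.

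The closest negative results are those of Silva-Sánchez, Lederman and coauthors [10]. For $d\gtrsim n^3$ and high noise, they show that nearly every partition is a fixed point of Lloyd's algorithm. They identify the terms of order $d/|A_r|$ that also drive our first step. Our regime is the opposite one, $n\ge d^3$, and we must control centroids that keep moving. The empirical under-use of centroids in competitive learning is long known [11].

Definition 1 is a two-sided form of the restricted eigenvalue inequality of [12], and Lemma 2(c) is the standard cone argument from that literature. The escape from a saddle in Appendix C follows the scheme of Pemantle [13].

**Proof idea of Theorem 1.** One centroid takes the lead and moves to $\bar X$. By Lemma 2(b), every other cell then has $O(1/|\omega_r|_2^2)$ points, so it can become large only if its weights spread out. We show that increasing $\log(1/|\omega_r|_2^2)$ by one requires, on average, a descent of order $\sigma^2$ in the objective. Small clusters can lower the objective by only $O(\sigma^2)$ in total.

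Sampling noise raises the objective and so permits further descent. The obvious bound on this effect is logarithmic, which is just too weak. An identity for running means improves it to a double logarithm.

**Proof idea of Theorems 2 and 3.** Each centroid stays within $O(\sqrt{d/m})$ of an average of its earlier cell means. For Theorem 3(ii), this error is $o(\Delta)$ and an induction suffices.

For Theorem 2(ii), a one-dimensional inequality pushes the two cells towards equal mass, whatever the direction of the separator. The smaller mass never falls below $e^{-C(1+d/m)}=n^{-o(1)}$, which the dataset still resolves. This is the source of the $\log n$ in $m^*$. Once the cells are balanced, the separator turns towards the means.

## References

[1] C. Tang, C. Monteleoni. Convergence rate of stochastic $k$-means. arXiv:1611.05132; see also arXiv:1610.04900.

[2] J. MacQueen. Some methods for classification and analysis of multivariate observations. *Fifth Berkeley Symposium*, 1967.

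[3] L. Bottou, Y. Bengio. Convergence properties of the $k$-means algorithms. *NIPS*, 1994.

[4] D. Sculley. Web-scale $k$-means clustering. *WWW*, 2010.

[5] G. So, G. Mahajan, S. Dasgupta. Convergence of online $k$-means. arXiv:2202.10640.

[6] G. Schwartzman. Mini-batch $k$-means terminates within $O(d/\epsilon)$ iterations. arXiv:2304.00419.

[7] K. Chaudhuri, S. Dasgupta, A. Vattani. Learning mixtures of Gaussians using the $k$-means algorithm. arXiv:0912.0086.

[8] Y. Lu, H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099.

[9] A. Raghunathan, P. Jain, R. Krishnaswamy. Learning mixture of Gaussians with streaming data. *NIPS*, 2017.

[10] R. Lederman, D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov, T. Bendory. The catastrophic failure of the $k$-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936; see also arXiv:2506.14952.

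[11] S. Ahalt, A. Krishnamurthy, P. Chen, D. Melton. Competitive learning algorithms for vector quantization. *Neural Networks*, 1990.

[12] G. Raskutti, M. Wainwright, B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *JMLR*, 2010.

[13] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.*, 1990.

[14] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

[15] Y. S. Chow. A martingale inequality and the law of large numbers. *Proc. AMS*, 1960.

[16] D. Arthur, S. Vassilvitskii. $k$-means++: the advantages of careful seeding. *SODA*, 2007.

## Appendix A: proofs for Section 2

**Proof of Lemma 1.** Let $G$ be the matrix with columns $g_i$. Gordon's theorem [14] states that, for a set $T$ of unit vectors with Gaussian width $w(T)$,
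$$\Pr\Big\{\sup_{\beta\in T}\big|\|G\beta\|-E\|g_1\|\big|>w(T)+u\Big\}\le2e^{-u^2/2}.$$
Take $u=2\sqrt{\log n}$ and $T_j=\{|\beta|_2=1,\ |\beta|_1\le2^j\}$ for $0\le j\le\log_2n$. We have $w(T_j)\le2^j\sqrt{2\log 2n}$ and $|E\|g_1\|-\sqrt d|\le1$. By a union bound, w.h.p.
$$\big|\|G\beta\|-\sqrt d\,|\beta|_2\big|\le C\sqrt{\log n}\,|\beta|_1\quad\text{for all }\beta.$$
W.h.p. also $\|x_i-\bar X-g_i\|\le\Delta+1$ for all $i$, which adds at most $(\Delta+1)|\beta|_1$. ∎

**Proof of Lemma 2.** Part (a) is Definition 1.

For (b), convexity of Voronoi regions gives $\|\bar A_r-c_r\|\le\|\bar A_r-c_\ell\|$. Hence $\|c_r\|-\|c_\ell\|\le2\|\bar A_r\|$. Now apply (a) to $\bar A_r$.

For (c), the vector $\beta=\alpha-\omega$ sums to zero and its positive part is supported on $A$. So $|\beta|_1\le2\sqrt{|A|}\,|\beta|_2\le\frac12\sqrt L\,|\beta|_2$, and Definition 1 applies. ∎

We will repeatedly use the Hájek–Rényi–Chow inequality [15]. If $S_j$ is a vector martingale with $S_0=0$, and $a_j>0$ is nondecreasing, then
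$$\Pr\Big\{\sup_j\|S_j\|/a_j\ge y\Big\}\le y^{-2}\sum_jE\|S_j-S_{j-1}\|^2/a_j^2. \tag{1}$$
In particular, for increments with bounded second moments, $\sup_{N\ge N_0}\|S_N\|/N=O_P(N_0^{-1/2})$.

## Appendix B: proof of Theorem 1

Normalize so that $\bar X=0$ and $\sigma=1$. Every point then has norm $1+o(1)\le2$. Let $Z_N$ be the sum of the first $N$ samples, which is a martingale. W.h.p. the first $L^{3/2}$ samples are distinct, since $L^3/n\to0$. By passing to subsequences, assume that $m$ is constant or $m\to\infty$. Fix $\delta>0$.

### Step 1: a leader appears

Put $\nu_r=\max(N_r,1)$. We claim that, for a constant $K$, with probability at least $1-\delta-o(1)$ there are $t_1\le K$ and $\ell$ such that at time $t_1$
$$\nu_r^{-1/2}-\nu_\ell^{-1/2}\ge6L^{-1/2}\quad\text{for all }r\ne\ell. \tag{2}$$

Under (A2), take $t_1=1$. By the law of large numbers, w.h.p. every count is at least $\epsilon_0m/2$, and the left side of (2) is at least $c/\sqrt m$.

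Under (A1) with $m\to\infty$, again take $t_1=1$. W.h.p. the largest count belongs to a cell of mass at least $1/(2k)$. For any such cell $r$ and any $r'\ne r$, the difference $N_r^1-N_{r'}^1$ is a sum of $m$ i.i.d. variables in $\{-1,0,1\}$. Their absolute mean or their variance is at least $1/(4k)$. By Chebyshev's inequality or the Berry–Esseen theorem, w.h.p.
$$|N_r^1-N_{r'}^1|>1+12m^{3/2}/\sqrt L,$$
because the right side is $o(\sqrt m)$. This gives (2).

Under (A1) with $m$ constant, consider any bounded time $t>k$. The largest count is at least two, and $\|c_r\|=\nu_r^{-1/2}+o(1)$ for all $r$. By Lemma 2(b), centroids whose count is not maximal have cells of at most $L$ points. So some centroid of maximal count owns at least $n/(2k)$ points. With probability at least $(2k)^{-m}$ it receives the whole next batch, and then (2) holds. The claim follows by taking $K$ large.

We call $\ell$ the *leader* and the other centroids *followers*. Put
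$$M_0=2Km,\qquad M=\sqrt{mL},\qquad y=(ML)^{-1/2}.$$
Then $M_0=o(M)$, $M=o(L)$, $yM\to0$ and $yL\to\infty$.

### Step 2: the leader moves to the origin

Let $t_0$ be the first time with $N^{t_0}\ge L^2$. Suppose no follower has been updated between $t_1$ and $t$. We claim that w.h.p., for all such $t$, $\|c_\ell^t\|\le\nu_\ell^{-1/2}+L^{-1/2}$, with $\nu_\ell$ taken at time $t_1$. For $N^t\le L^{3/2}$ this follows from distinctness. For $N=N^t>L^{3/2}$, inequality (1) gives, uniformly,
$$\|c_\ell^t\|\le\frac{\|Z_N\|+2M_0}{N-M_0}=o_P(L^{-1/2}).$$
By (2) and Lemma 2(a,b), all follower cells at such times have at most $L$ points.

The probability that any of the first $2L^2$ samples falls in a cell that currently has at most $L$ points is at most $2kL^3/n=o(1)$. So w.h.p. no follower is updated between $t_1$ and $t_0$. The same display then gives $\|c_\ell^{t_0}\|=O_P(1/L)$, which is w.h.p. at most $y$.

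From now on, all probabilities and expectations are restricted to the $\mathcal F_{t_0}$-measurable event that the conclusions of Steps 1 and 2 hold up to time $t_0$.

### Step 3: a stopping time

Let $\tau$ be the first $t\ge t_0$ at which one of the following occurs:

- **(a)** $|\omega_r^t|_2^2<1/M$ for some follower;
- **(b)** $\|c_\ell^t\|>y$ or $N_\ell^t<N^t/2$;
- **(c)** a follower with $N_r^{t-1}\le M$ has received at least two samples in batch $t$.

We will prove that $\Pr\{\tau<\infty\}=o(1)$.

An update with $\eta_r\le\frac12$ at most halves $|\omega_r|_2$. An update with $\eta_r>\frac12$ leaves $N_r<2m$. The leader moves by at most $8m/L^2$ per step. So for $t_0\le t\le\tau$ we have $|\omega_r|_2^2\ge1/(4M)$ and $\|c_\ell\|\le2y$. By Lemma 2(a,b),
$$|A_r^t|\le5/\|c_r^t\|^2\le25M\qquad(r\ne\ell). \tag{3}$$

Define the gain due to the followers by
$$\Gamma=\sum_x\|x-c_\ell\|^2-\phi=\sum_{r\ne\ell}|A_r|\big(\|\bar A_r-c_\ell\|^2-\|\bar A_r-c_r\|^2\big).$$
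By (3) and Lemma 2(a), each summand is at most $1+o(1)$. Thus for $t_0\le t\le\tau$,
$$\phi=\phi^{one}+n\|c_\ell\|^2-\Gamma,\qquad0\le\Gamma\le k. \tag{4}$$

*Stopping by (b) is unlikely.* For $t_0\le t\le\tau$ and $N=N^t$, let $J=N-N_\ell^t$. By (3),
$$J\le M_0+25kMN/n+|Z'_N|,$$
where $Z'$ is a martingale with increments bounded by one. Also $N_\ell^t\|c^t_\ell\|\le\|Z_N\|+2J$. By (1), both $J/N$ and $\|Z_N\|/N$ are uniformly $O_P(1/L)=o_P(y)$, as required. The same bounds give
$$E\big[\|c_\ell^t\|^2;\ t<\tau\big]\le C/N^t\qquad\text{when }L^2\le N^t\le2n. \tag{5}$$

*Stopping by (c) is unlikely.* By (3), $\Pr\{\hat n_r\ge2\mid\mathcal F_t\}\le(25Mm/n)E[\hat n_r\mid\mathcal F_t]$. Over the steps that begin with $N_r\le M$, the $\hat n_r$ sum to at most $2M$. The total probability is therefore $O(M^2m/n)=o(1)$.

It remains to treat (a). For the step from $t$ to $t+1$, define the descent and the noise
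$$\mathcal D_t=\sum_{r\ne\ell}\eta_r|A_r|\,\|\bar A_r-c_r\|^2,\qquad\mathcal E_t=\sum_{r\ne\ell}|A_r|\,\eta_r^2/\hat n_r,$$
omitting terms with $\hat n_r=0$. Sums over $t$ below range over $t_0\le t<\tau$. Note that
$$\eta_r^2/\hat n_r\le\sum_{N_r^t<i\le N_r^{t+1}}i^{-2}. \tag{6}$$

### Step 4: the total noise is doubly logarithmic

Fix a follower, and let $j_0=\max(N_r^{t_0},1)$. Before $\tau$, while its count $j$ is at most $M$, it receives one sample $x$ at a time. The update satisfies the identity
$$(j+1)\|c_r'\|^2=j\|c_r\|^2+\big(\|x\|^2-\|x-c_r\|^2\big)+\frac{\|x-c_r\|^2}{j+1}.$$
The middle term is at least $-5y$, because $\|x-c_r\|\le\|x-c_\ell\|$ and $\|c_\ell\|\le y$. We deduce by induction that
$$j\|c_r\|^2\ge\frac1{10}\Big(1+\sum_{j_0<i\le j}\frac1i\Big)\ge c\log\frac{ej}{j_0}\qquad(j_0\le j\le M).$$
The base case is Lemma 2(a). If $\|c_r\|\le\frac12$, then $\|x-c_r\|\ge0.4$, and the increment is at least $0.16/(j+1)-5y\ge0.1/(j+1)$. If $\|c_r\|>\frac12$, the new value is at least $j/4-5y\ge(j+1)/10$, which suffices.

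By (3), $|A_r|\le B(\max(N_r,1))$, where $B(j)=Cj/\log(ej/j_0)$ for $j_0\le j\le M$ and $B(j)=CM$ for $j>M$. The function $B$ is nondecreasing. By (6), this follower contributes at most $\sum_{i\ge j_0}B(i)/i^2$ to the noise. Hence
$$\sum_t\mathcal E_t\le CR,\qquad R:=1+\log\log(eM/j_*), \tag{7}$$
where $j_*=1$ under (A1) and $j_*=\epsilon_0m/2$ under (A2).

In both cases
$$R=o\big(\log(M/M_0)\big). \tag{8}$$
Indeed, $M/M_0\ge cL^{1/4}$ under (A1), while $M/j_*\asymp M/M_0\to\infty$ under (A2).

### Step 5: the total descent is bounded by the noise

Let $E_t$ denote expectation given $\mathcal F_t$ and the counts $\hat n_1,\dots,\hat n_k$ of the next batch. Under this conditioning, the samples of each cell are i.i.d. uniform on it. So for every $r$,
$$E_t\sum_{x\in A_r}\big(\|x-c_r'\|^2-\|x-c_r\|^2\big)\le|A_r|\big(-\eta_r\|\bar A_r-c_r\|^2+4\eta_r^2/\hat n_r\big). \tag{9}$$
Let $t_2$ be the first time with $N^{t_2}\ge n$. We use $\Gamma$ as the potential before $t_2$, and $\phi$ afterwards.

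For $t<t_2$, bound the new gain $\Gamma'$ from below using the old cells. By (9) and convexity in $c_\ell$,
$$E_t[\Gamma'-\Gamma]\ge\mathcal D_t-4\mathcal E_t+2\eta_\ell\Big\langle\sum_{x\notin A_\ell}(c_\ell-x),\ \bar A_\ell-c_\ell\Big\rangle .$$
By (3), the last term has absolute value at most $CM(m_{t+1}/N^t)(\|c_\ell\|+M/n)$. By (5), its expected total is at most
$$CM\sum_{t\ge t_0}m_{t+1}(N^t)^{-3/2}\le CM/L.$$
The total increase of $\Gamma$ is at most $k$, by (4).

For $t\ge t_2$, inequality (9) gives $E_t[\phi-\phi']\ge\mathcal D_t-4\mathcal E_t-4n\eta_\ell^2/\hat n_\ell$. By (6), the last terms sum to at most $4n/N_\ell^{t_2}\le8$. By (4), the total decrease of $\phi$ is at most $n\|c_\ell^{t_2}\|^2+k$. This has bounded expectation on $\{\tau>t_2\}$, by (5).

Sum up to a finite horizon, let the horizon grow, and use (7). We obtain
$$E\sum_t\mathcal D_t\le CR. \tag{10}$$

### Step 6: spreading the weights requires descent

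Fix a follower and drop its index. Let $\Lambda=-\log|\omega|_2^2$. Up to and including the first time $t\ge t_0$ at which its count is at least $m$, we have $\Lambda\le\log M_0$. After that time $\eta\le\frac12$.

Consider a later update. Let $\alpha$ be uniform on the cell $A$, and put $\beta=\alpha-\omega$ and $\kappa=|A|\,|\beta|_2^2$. By Lemma 2(c), $\eta\kappa\le4\mathcal D_t$.

If $\kappa\ge\frac14$, then $\Lambda'-\Lambda\le-2\log(1-\eta)\le16\eta\kappa$.

If $\kappa<\frac14$, then $|\omega|_2\ge\frac12|\alpha|_2$. Let $\hat\alpha$ be the empirical distribution of the new samples, and put $U=\langle\hat\alpha,\omega\rangle/|\omega|_2^2-1\ge-1$. By Cauchy–Schwarz, $|\omega'|_2/|\omega|_2\ge1+\eta U$. Therefore
$$\Lambda'-\Lambda\le-2\eta U+2\eta^2U^2 .$$
The key point is that $\langle\beta,\alpha\rangle=(1-\omega(A))/|A|\ge0$. This makes the lower bound on $E_tU$ quadratic in $\beta$:
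$$E_tU=\frac{\langle\beta,\alpha\rangle-|\beta|_2^2}{|\omega|_2^2}\ge-4\kappa .$$
Moreover,
$$(E_tU)^2\le\frac{|\beta|_2^2}{|\omega|_2^2}\le4\kappa,\qquad \operatorname{Var}_tU\le\frac{|\alpha|_2^2}{\hat n\,|\omega|_2^2}\le\frac4{\hat n}.$$

Combining the two cases,
$$\Lambda'-\Lambda\le16\eta\kappa+\mathbf 1_{\kappa<1/4}\big(2\eta^2U^2-2\eta(U-E_tU)\big).$$
By (6) and (10), the nonnegative terms have expected sum at most $CR$. The remaining terms form a martingale with total variance at most $32$. Thus $E\sup_{t_0\le t\le\tau}(\Lambda_t-\log M_0)_+\le CR$. By Markov's inequality and (8), stopping by (a) has probability at most $CR/\log(M/M_0)=o(1)$.

Consequently, with probability at least $1-\delta-o(1)$, every follower cell has at most $L$ points at all times $t\ge t_1$. For such cells, Lemma 2(a) gives
$$\phi^{one}-\phi(\mathcal C^t)\le\sum_r|A_r|\,\|\bar A_r\|^2\le4(k-1)+\frac{(2kL)^2}{n-kL}\le4k .$$
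Since $\delta$ was arbitrary, the theorem follows. ∎

## Appendix C: proofs of Theorems 2 and 3

This appendix uses Lemmas 6–8, which are proved in Appendix D.

### C.1 Collapse: Theorems 2(i) and 3(i)

Split the data by the sign of the first coordinate of $g_i$. W.h.p. the two parts have sizes $(\frac12+o(1))n$, and the first coordinates of their means differ by $2\sqrt{2/\pi}+o(1)$. Hence $\phi^{one}-\phi^{opt}\ge cn$.

By Lemma 1, Theorem 1 applies with $\sigma^2=d$ and $L=cm^*$, once we check (A1) or (A2). In Theorem 3(i), (A2) holds by hypothesis. In Theorem 2(i), (A1) holds along subsequences where $m$ is bounded.

It remains to consider random seeds with $m\to\infty$. Place the origin at the mixture mean, and let $g_1,\dots,g_k$ be the noise vectors of the seeds. For an independent point $x$ with noise $g$, the assumption $\Delta^2=o(\sqrt d)$ gives
$$\frac{2\langle x,c_r^0\rangle-\|c_r^0\|^2+d}{2\sqrt d}=\frac{\langle g,g_r\rangle}{\sqrt d}-\frac{\|g_r\|^2-d}{2\sqrt d}+o_P(1).$$
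Given the seeds, the first terms are jointly Gaussian with covariance tending to $I_k$. The subtracted terms converge in law to independent $Y_r\sim N(0,\frac12)$. So the cell fractions converge jointly in law to
$$\Pr\{r\text{ maximizes }G_r-Y_r\mid Y\},\qquad G\sim N(0,I_k).$$
These numbers are positive and are strictly ordered opposite to the $Y_r$, so they are almost surely distinct. Thus (A2) holds with probability arbitrarily close to one when $\epsilon_0$ is small. ∎

### C.2 Recovery from random seeds: Theorem 2(ii)

**Setup.** Put the means at $(\pm s,0,\dots,0)$, where $s=\Delta/2$. Let $P$ be the mixture, $P_n$ the empirical measure, and $\xi$ the first coordinate of $x$. Let $\psi$ be the standard normal density, and for $g\sim N(0,1)$ put
$$F_a(y)=\Pr\{|a+g|\le y\},\qquad\mathcal M(a)=\tfrac12E|a+g|,\qquad\mathcal M_*=\mathcal M(s)\asymp s .$$
Fix a small $\delta>0$. Constants may depend on $\delta$ and $\Delta_0$. It suffices to obtain quality $1-O(\delta)$ with probability $1-O(\delta)$, with absolute implied constants. We assume that $X$ satisfies Lemmas 1 and 8, and write $\varepsilon=n^{-0.3}$.

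The two centroids remain distinct, since each update stays on its own side of the bisector. The region of $c_1^t$ is a halfspace $H_t=\{\langle x,u\rangle\ge b\}$, where $u$ is the unit vector along $c_1^t-c_2^t$ and $b=\frac12\langle c_1^t+c_2^t,u\rangle$. Let $\theta$ be the first coordinate of $u$, and let $a=s\theta$. Define
$$p_t=P(H_t),\qquad v_t=P(x\mathbf 1_{H_t}),\qquad w_t=P(\xi\mathbf 1_{H_t}).$$
Direct integration gives
$$|1-2p_t|=F_a(|b|),\qquad w_t=sh+\theta f, \tag{11}$$
where $h=\frac12\int_{-a}^a\psi(b+z)\,dz$ and $f=\frac12(\psi(b-a)+\psi(b+a))$. In particular, $w_t$ has the sign of $\theta$.

For the seeds, $g_1+g_2$ is independent of $u$. So $|b|\le|a|+C$ with probability at least $1-\delta$. Also $|\theta|\ge c/\sqrt d$ with probability at least $1-\delta$, by Gaussian anti-concentration. On these events $|h|\ge c\min(|a|,1)$, and
$$\min(p_0,1-p_0)\ge c,\qquad|w_0|\ge cs/\sqrt d. \tag{12}$$
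We condition on the data and on such seeds.

For $t\ge1$, let $\bar p_t$ and $\bar v_t$ be the averages of $p_i$ and $v_i$ over $i<t$, with weights $m_{i+1}/N^t$. Call $\bar v_t/\bar p_t$ and $-\bar v_t/(1-\bar p_t)$ the *ideal centroids*. Put $q_t=N_1^t/N^t$ and $\gamma_t=m_{t+1}/N^{t+1}$. Then $\frac12\log(N^{t+1}/N^t)\le\gamma_t\le\frac12$.

Time $t$ is *$\rho$-balanced* if $p_t,\bar p_t,q_t$ are within $\rho$ of $\frac12$ and both centroids are within $\rho$ of the ideal ones.

**Lemma 3 (starvation ends).** *For every small fixed $\rho>0$ there is a deterministic $T$, with $(m+d)/\rho\le T\le C_\rho(m+d)e^{Cd/m}$, such that with probability at least $1-\delta$ all times with $N^t\ge T$ are $\rho$-balanced.*

*Proof.* Let $I_t=|1-2\bar p_t|$, and define $y$ by $F_a(y)=I_t$. Suppose the centroids are within $\beta$ of the ideal ones. Apply Lemma 7(a) to the weighted average of the $\mathbf 1_{H_i}$. It gives $|b|\le0.96y+\beta\le\max(0.98y,50\beta)$. By (11), Lemma 7(b) and $F_a\le F_0$,
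$$|1-2p_t|\le\max\{I_t-cI_t(1-I_t),\ F_0(50\beta)\}. \tag{13}$$
Also $I_{t+1}\le(1-\gamma_t)I_t+\gamma_t|1-2p_t|$.

First apply Lemma 6 to both centroids with $V_0=cm$, which is allowed by (12). With probability at least $1-\delta/2$, we have $\|c_r^t-\tilde c_r^t\|\le C\sqrt{d/m}$ for all $t\ge1$. Put $\beta_0=C\sqrt{d/m}+1$ and
$$p_*=\min\{c,\ \tfrac12(1-F_0(50\beta_0))\}\ge e^{-C(1+d/m)}=n^{-o(1)},$$
with $c$ from (12). If $I_t\le1-2p_*$, then Lemma 8 puts $\tilde c_r^t$ within $Cs\varepsilon/p_*^2=o(1)$ of the ideal centroid. Here we used $s\le n^{1/6}$. So (13) holds with $\beta=\beta_0$. By induction, $I_t\le1-2p_*$ for all $t\ge1$.

Now apply Lemma 6 with $V_0=Cd/\rho^2$. With probability at least $1-\delta/2$, whenever $N^t\ge2V_0/p_*$ we may take $\beta=\rho/100$, and $|q_t-\bar p_t|=o(1)$. Then $F_0(50\beta)\le\rho/2$.

While $I_t\ge\rho$, inequality (13) gives $I_{t+1}\le I_t-c\gamma_tI_t(1-I_t)$. So $\log\frac{I_t}{1-I_t}$ decreases by at least $c\gamma_t/2$. Hence $I_t\le\rho$ after $N^t$ has grown by a further factor $(p_*\rho)^{-C}$. From then on, (13) keeps both $I_t$ and $|1-2p_t|$ at most $\rho$. ∎

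Let $\xi_j$ be the first coordinate of the $j$-th sample, and let $\chi_j$ indicate that this sample was assigned to centroid 1. Let $z_t$ be the mean of the $\xi_j$ over $j\le N^t$. We measure progress by
$$D_t=\sum_{j\le N^t}(\chi_j-q_t)(\xi_j-z_t)=N^tq_t(1-q_t)\,\theta\,\|c_1^t-c_2^t\| .$$
Whenever $D_t\ne0$, the quantity $w_t$ has the same sign as $D_t$.

**Lemma 4 (drift).** *There is $\kappa=\kappa(\delta,\Delta_0)\in(0,1)$ such that, for all small $\rho$, at every $\rho$-balanced time*
$$|w_t|\ge\min\{(1+\kappa)|D_t|/N^t,\ (1-\delta)\mathcal M_*\}.$$

*Proof.* Assume $\theta\ge0$. In this proof $o(1)$ refers to $\rho\to0$, uniformly in $s$ and $\theta$. Let $h_0=\int_0^a\psi$ and $f_0=\psi(a)$, so that $\mathcal M(a)=ah_0+f_0\ge\psi(0)$.

Since $\langle\bar v_t,u\rangle\le\mathcal M(a)$, balance gives $\|c_1^t-c_2^t\|\le(4+o(1))\mathcal M(a)$. Hence
$$D_t/N^t\le(1+o(1))\,\theta\mathcal M(a).$$

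Next we show $w_t\ge(1-o(1))(sh_0+\theta f_0)$. Fix a large $a_0$. If $a\le a_0$, then (11) forces $b=o(1)$, and we have $h\ge e^{-b^2/2}h_0$ and $f\ge e^{-b^2/2}f_0$. If $a>a_0$, then
$$h=\min(p_t,1-p_t)-\Pr\{g>|b|+a\}\ge h_0-\rho,$$
and $\theta f_0/(sh_0)$ is as small as we wish when $a_0$ is large. This proves the bound.

Finally,
$$sh_0+\theta f_0=\theta\mathcal M(a)+(1-\theta^2)sh_0 .$$
Since $h_0\ge af_0$, we have $\theta\mathcal M(a)\le(1+s^{-2})sh_0$. If $1-\theta^2\ge\delta/2$, the display is therefore at least $(1+2\kappa)\theta\mathcal M(a)$ for a suitable $\kappa$. Otherwise it is at least $\theta^2\mathcal M_*\ge(1-\delta/2)\mathcal M_*$, because $\mathcal M(\theta s)\ge\theta\mathcal M(s)$ by Jensen's inequality. ∎

**Lemma 5 (increments).** *If $t\ge1$ and $|z_t|\le s$, then $D_{t+1}-D_t=m_{t+1}(w_t+R_t)+\zeta_{t+1}$, where $R_t$ is $\mathcal F_t$-measurable, $E[\zeta_{t+1}\mid\mathcal F_t]=0$, and*
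$$|R_t|\le C\big(|p_t-q_t||z_t|+s\varepsilon+s/N^t\big),\qquad E[\zeta_{t+1}^4\mid\mathcal F_t]\le Cs^4m_{t+1}^2 .$$

*Proof.* Summing over the new batch, let $B=\sum(\chi_j-q_t)$ and $B'=\sum(\xi_j-z_t)$. Then
$$D_{t+1}-D_t=\sum(\chi_j-q_t)(\xi_j-z_t)-BB'/N^{t+1}. \tag{14}$$
Condition on $\mathcal F_t$. Each summand has mean $P_n(\xi\mathbf 1_{H_t})-q_tP_n\xi-z_t(P_n(H_t)-q_t)$. Also $E[BB']=EB\,EB'+O(sm_{t+1})$. With Lemma 8, these give the bound on $R_t$.

For the fourth moment, write $BB'-EB\,EB'=B(B'-EB')+(B-EB)EB'$. Then use $|B|\le N^{t+1}$, $|EB'|\le2sN^{t+1}$, and the fourth-moment bound for centered i.i.d. sums. ∎

We choose constants in this order: $K$ large, $\Lambda$ large, $\rho$ small. Then we take $T$ from Lemma 3. Call $t\ge1$ *good* if $|z_t|\le Cs/\sqrt m+s\varepsilon$ and, in case $N^t\ge T$, time $t$ is $\rho$-balanced and $|z_t|\le Cs/\sqrt T+s\varepsilon$. By (1) and Lemma 3, all times are good with probability at least $1-2\delta$. We stop all processes at the first time that is not good. At good times with $N^t\ge T$,
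$$|R_t|\le Cs(\rho/\sqrt T+\varepsilon), \tag{15}$$
with $C$ independent of $K,\Lambda,\rho$.

**Leaving the saddle.** We show that, except with probability $O(\delta)$, there are a stopping time $\tau$ with $T\le N^\tau\le\Lambda T$ and an $\mathcal F_\tau$-measurable $\lambda=o(s)$ such that
$$|D_\tau|+m_{\tau+1}|w_\tau|\ge2\lambda N^\tau,\qquad\lambda\ge\frac{Ks}{2\sqrt{N^\tau}},\qquad|R_t|\le\frac{\kappa\lambda}{10}\ \text{ at good }t\ge\tau. \tag{16}$$

*Case $m\le\sqrt n$.* Here $T\le n^{1/2+o(1)}$, so $\varepsilon=o(T^{-1/2})$. Let $\tau$ be the first time with $N^t\ge T$ and $|D_t|+m_{t+1}|w_t|\ge Ks\sqrt{N^t}$.

Consider a good time $t<\tau$ with $T\le N^t\le\Lambda T$. The sum in (14) has conditional second moment at least $s^2m_{t+1}/10$, since $|\chi_j-q_t|\ge\frac12-\rho$ and $\operatorname{Var}_{P_n}\xi\ge s^2/2$. The last term of (14) has conditional $L^2$ norm at most $C\rho s\sqrt{m_{t+1}}$, since $|B|/N^{t+1}\le\rho$. So the increment has second moment at least $s^2m_{t+1}/20$.

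By Lemma 4, $D_tw_t\ge D_t^2/N^t$. By (15), $|D_tR_t|\le CK\sqrt\Lambda\,\rho s^2$. For small $\rho$, the process $Y_t=D_t^2/(s^2N^t)$ therefore satisfies
$$E[Y_{t+1}\mid\mathcal F_t]\ge Y_t+\gamma_t/40 .$$
Start at the first time with $N^t\ge T$. Stop at $\tau$, at the first time that is not good, or when $N^t>\Lambda T$, whichever comes first. The increase of $Y$ is at most $2(K+1)^2+2\max_t\zeta_t^2/(s^2N^t)$. By Lemma 5, this maximum has expectation at most $C\big(\sum_tm_t^2/(N^t)^2\big)^{1/2}\le C$.

Passing $\Lambda T$ requires $\sum\gamma_t\ge\frac12\log(\Lambda/2)$. By optional stopping, this has probability at most $CK^2/\log(\Lambda/2)\le\delta$. Take $\lambda=Ks/(2\sqrt{N^\tau})$. For small $\rho$, inequality (15) gives the last part of (16).

*Case $m>\sqrt n$.* Here $T=O(m)$. Let $\tau$ be the first time with $N^t\ge T$. We have $D_1=mw_0+O_P(s\sqrt m+sm\varepsilon)$. By Lemma 5 and (1), the partial sums of $m_{t+1}R_t+\zeta_{t+1}$ up to $\tau$ are uniformly of the same order as this error. That order is $o(sm/\sqrt d)$, because $n\ge d^3$.

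The drift $w_t$ has the sign of $D_t$. So (12) and induction give $|D_\tau|\ge csm/\sqrt d$ w.h.p. Thus (16) holds with $\lambda$ a small constant multiple of $s/\sqrt d$.

**Growth.** By symmetry assume $D_\tau>0$. For $t>\tau$, put
$$W_t=\frac1{N^t}\Big(D_\tau+\sum_{\tau\le i<t}m_{i+1}w_i\Big).$$
Then $W_{\tau+1}\ge\lambda$ and $W_{t+1}=(1-\gamma_t)W_t+\gamma_tw_t$.

By (1) and (16), we have $|\sum_{\tau<i\le t}\zeta_i|\le\kappa\lambda N^t/10$ for all $t>\tau$, except with probability $C/(\kappa K)^2\le\delta$. On this event $|D_t/N^t-W_t|\le\kappa\lambda/5$. Whenever $W_t\ge\lambda$, Lemma 4 gives
$$w_t\ge\min\{(1+\kappa/2)W_t,\ (1-\delta)\mathcal M_*\}.$$
So $W_t$ stays at least $\lambda$. It grows by a factor of at least $1+c\gamma_t$ per step until it reaches $(1-2\delta)\mathcal M_*$, and it never falls below that level afterwards. Since $\lambda\ge cs/\sqrt T$,
$$D_t/N^t\ge(1-3\delta)\mathcal M_*\qquad\text{whenever }N^t\ge T^C. \tag{17}$$

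**Comparison with the optimum.** Since $\|\bar v_t\|\le\mathcal M_*$, balance gives $\|c_r^t\|^2\le4(1+\delta)\mathcal M_*^2$. By (17), the first coordinate of $c_1^t-c_2^t$ is at least $4(1-3\delta)\mathcal M_*$. Assigning points by the sign of $\xi$ and using Lemma 8, we get
$$\frac{\phi^{one}-\phi(\mathcal C^t)}n\ge8(1-3\delta)\mathcal M_*^2-4(1+\delta)\mathcal M_*^2-o(s^2)=4\mathcal M_*^2(1-7\delta-o(1)).$$

An optimal partition is cut by a halfspace $H$ with $\hat p=P_n(H)\le\frac12$, and
$$\frac{\phi^{one}-\phi^{opt}}n=\frac{\|P_n((x-\bar X)\mathbf 1_H)\|^2}{\hat p(1-\hat p)} .$$
If $\hat p\ge n^{-0.2}$, this is at most $(4+o(1))\mathcal M_*^2$, by Lemmas 7(c) and 8. Otherwise Lemma 1 bounds it by $C(d/n+(s^2+\log n)\hat p)=o(s^2)$. Hence $Q(\mathcal C^t)\ge1-8\delta$ whenever $N^t\ge T^C$. ∎

### C.3 Recovery from accurate seeds: Theorem 3(ii)

Place the origin at the mixture mean, and let $\mu_1,\dots,\mu_k$ be the component means. W.h.p. $\|G\|_{op}\le2\sqrt n$ and all points have norm at most $3\sqrt d$. Apply Lemma 6 with $V_0=cm$ and with $y=o(\Delta)$ chosen so that $my^2/d\to\infty$. W.h.p. $\|c_r^t-\tilde c_r^t\|\le8y$ for all $r$ and all $t\ge1$.

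Let $\epsilon_d=o(1)$ be the larger of $C/\Delta^2$ and the bound on the initially misplaced fraction. Suppose all partitions before time $t$ misplace at most $\epsilon_dn$ points. Their cell means are then within $C\epsilon_d\Delta+C$ of the $\mu_r$. So $\|c_r^t-\mu_r\|=o(\Delta)$, uniformly in $t$.

If a point of component $r$ lies in cell $r'\ne r$ at time $t$, its noise has inner product at least $c\Delta$ with the unit vector from $c_r^t$ to $c_{r'}^t$. There are at most $k^2\|G\|_{op}^2/(c\Delta)^2\le\epsilon_dn$ such points. This closes the induction, and gives $\phi(\mathcal C^t)\le\|G\|_F^2+o(n\Delta^2)$ for all $t\ge1$.

The cost of any clustering equals $\|G-W\|_F^2$ for a matrix $W$ of rank at most $2k$. It is therefore at least
$$\|G\|_F^2+\|W\|_F^2-C\sqrt n\,\|W\|_F .$$
So $\phi^{opt}\ge\|G\|_F^2-Cn$. For a single centroid $\|W\|_F^2\ge cn\Delta^2$, so $\phi^{one}\ge\|G\|_F^2+cn\Delta^2$. Together these bounds give $Q(\mathcal C^t)=1-o(1)$, uniformly in $t$. ∎

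## Appendix D: technical lemmas

**Lemma 6 (tracking).** *Suppose all points have norm at most $3\sqrt d$. Fix $r$ and put*
$$V^t=\sum_{i<t}m_{i+1}\frac{|A_r^i|}n,\qquad\tilde c_r^t=\frac1{V^t}\sum_{i<t}\frac{m_{i+1}}n\sum_{x\in A_r^i}x .$$
*Let $V_0\ge1$ and $0<y\le\sqrt d/2$. With probability at least $1-40d/(V_0y^2)$, for all $t$ with $V^t\ge V_0$,*
$$|N_r^t-V^t|\le yV^t/\sqrt d,\qquad\|c_r^t-\tilde c_r^t\|\le8y .$$

*Proof.* Sum over the samples the vectors $(x,\sqrt d)\mathbf 1\{x\text{ is assigned to }r\}$, minus their conditional means. This martingale $S$ has predictable quadratic variation at most $10dV$.

Stop it just before the predictable process $V$ exceeds $2^{j+1}V_0$. By Doob's inequality, its norm exceeds $y2^jV_0$ with probability at most $20d/(2^jV_0y^2)$. Summing over $j\ge0$, with the stated probability $\|S\|\le yV$ whenever $V\ge V_0$.

The last coordinate gives the first claim, and hence $N_r^t\ge V^t/2$. Since $\|\tilde c_r^t\|\le3\sqrt d$, we also get $N_r^t\|c_r^t-\tilde c_r^t\|\le4yV^t$. ∎

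**Lemma 7 (one-dimensional inequalities).** *Use the notation of C.2. Let $\chi:\mathbb R^d\to[0,1]$, with $p=P\chi\in(0,1)$ and $v=P(x\chi)$. Let $u$ be a unit vector with first coordinate $a/s$, and let $F_a(y)=I:=|1-2p|$. Then:*

*(a) $\big|\big\langle\frac12\big(\frac vp-\frac v{1-p}\big),u\big\rangle\big|\le0.96\,y$;*

*(b) $F_a(0.98y)\le I-cI(1-I)$, for an absolute constant $c\in(0,\frac12)$;*

*(c) $\|v\|^2\le4\mathcal M_*^2\,p(1-p)$.*

*Proof.* We may assume $a\ge0$ and $p\le\frac12$. Then $P\{\langle x,u\rangle>y\}=p$. Let $S(p)$ be the integral of $\langle x,u\rangle$ over this event. By rearrangement and symmetry, $|\langle v,u\rangle|\le S(p)$. Moreover $S(p)=p(y+\bar r)$, where $\bar r$ is the conditional mean of $|a+g|-y$ given $|a+g|>y$.

(a) Let $r(z)=E[g-z\mid g>z]$. Since $r(z)^2\le E[(g-z)^2\mid g>z]=1-zr(z)$, we have $r(z)\le\frac12(\sqrt{z^2+4}-z)$. The number $\bar r$ is a convex combination of $r(y-a)$ and $r(y+a)$. With $w=(a-y)_+$, it follows that
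$$\bar r\le\tfrac12\big(w+\sqrt{w^2+4}\big)\le e^{w/2}.$$
Also $I\le2y\psi(w)$. Hence $I\bar r\le y\sqrt{2/\pi}\,e^{1/8}\le0.91y$. The left side of (a) is therefore at most
$$\frac{I\,S(p)}{2p(1-p)}=\frac{I(y+\bar r)}{1+I}\le\frac{I+0.91}{1+I}\,y\le0.96y. \tag{18}$$

(b) For every $z>0$ we have $F_a'(z)\ge\psi(z-a)$. If $z\le a+1$, then $F_a(z)\le2z\sqrt e\,\psi(z-a)\le4zF_a'(z)$. If $z\ge a+1$, then $1-F_a(z)\le2\psi(z-a)\le2zF_a'(z)$. So the derivative of $\log\frac{F_a}{1-F_a}$ with respect to $\log z$ is at least $\frac14$. Integrating from $0.98y$ to $y$ gives (b) with $c=1-0.98^{1/4}$.

(c) Since $S'(p)=y$, the logarithmic derivative of $S(p)^2/(p(1-p))$ is $2y/S(p)-I/(p(1-p))$. This is nonnegative by (18). So the ratio is at most its value at $p=\frac12$, which is $4\mathcal M(a)^2\le4\mathcal M_*^2$. Take $u$ along $v$. ∎

**Lemma 8 (the dataset).** *In the setting of C.2, w.h.p. $\max_x\|x\|\le3\sqrt d$, $\operatorname{Var}_{P_n}\xi\ge s^2/2$ and $P_n\xi^4\le Cs^4$. Moreover, w.h.p., for all halfspaces $H$ and for $H=\mathbb R^d$,*
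$$|(P_n-P)(H)|\le n^{-0.3},\qquad\|(P_n-P)(x\mathbf 1_H)\|\le sn^{-0.3}.$$

*Proof.* The first claims follow from Gaussian concentration, using $\log n=o(d)$, and from Chebyshev's inequality.

For the last claim, symmetrize. By Sauer's lemma, halfspaces cut at most $(n+1)^{d+1}$ subsets of $X$. The unit sphere has a $\frac12$-net of size $5^d$. For a fixed subset $A$ and unit vector $u$, the Rademacher sum $\sum_{x\in A}\pm\langle x,u\rangle$ is sub-Gaussian with parameter at most the operator norm of the data matrix. That norm has expectation at most $Cs\sqrt n$.

The expected supremum of the deviation is therefore at most $Cs\sqrt{d\log n/n}=o(sn^{-0.3})$, and Markov's inequality applies. The same argument, without the net, bounds the deviation of the masses. ∎
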